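# Hodges and Lehmann's "6/π Result" at All Levels, Powers and Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hodges and Lehmann (1961) proved that the Pitman efficiency of Wilcoxon's two-sample test with respect to van der Waerden's never exceeds $6/\pi\approx1.910$. Their bound concerns a fixed level, a fixed power, and shifts tending to zero. We show that, for two samples of equal size, these restrictions can be dropped. If $C>6/\pi$ and $n$ is large, van der Waerden's test with $Cn$ observations per sample is at least as powerful as Wilcoxon's test with $n$. This holds simultaneously for all levels and all stochastically ordered alternatives at which Wilcoxon's power exceeds its level by a prescribed margin. The Bahadur, Chernoff and Hodges–Lehmann efficiencies are therefore at most $6/\pi$ at every such alternative, and a similar comparison holds for the error distributions of the two R-estimators. The result fails for sufficiently unequal sample sizes.

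## 1. Introduction

The relative efficiency of a test $\phi_1$ with respect to a test $\phi_2$ is the ratio $n_2/n_1$ of the sample sizes they need in order to bring the type II error down to $\beta$, at level $\alpha$, against a given alternative. This ratio can seldom be computed, and it is usually replaced with a limit. Pitman's efficiency lets the alternative tend to the null hypothesis. Bahadur's [1] lets $\alpha\to0$, Hodges and Lehmann's [8] lets $\beta\to0$, and Chernoff's [2] lets both errors vanish. Kallenberg's [12] moves the level and the alternative together. Nikitin [15] gives a general account.

The classical bounds that hold irrespective of the underlying density $f$ concern Pitman's limit $\mathrm{ARE}_f$. With respect to Student's test, it is at least $0.864$ for the Wilcoxon test $\phi_{\rm W}$ [8], and at least one for the van der Waerden test $\phi_{\rm vdW}$ [3]. For the two rank tests, Hodges and Lehmann [9] obtained the sharp inequality
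$$\mathrm{ARE}_f(\phi_{\rm W}/\phi_{\rm vdW})\le 6/\pi. \tag{1.1}$$
Gastwirth [5] derived it from a pointwise inequality between the derivatives of the score functions. Hallin, Swan and Verdebout [7] extended that argument to Student scores and rank autocorrelations. They also stress that two rank tests can be compared under much weaker conditions than a rank test and a Gaussian one. This suggests asking whether $6/\pi$ bounds the ratio of sample sizes itself.

Away from the null hypothesis, less is known. Klotz [13] computed Bahadur efficiencies of the signed-rank versions of the two tests in a few parametric families, and found that Wilcoxon's overtakes the normal-score test at large Gaussian shifts. Woodworth [17] determined the exact slopes of linear rank tests, and Kremer [14] showed that they agree locally with Pitman's efficiency. The Chernoff and Hodges–Lehmann indices involve large deviations under the alternative, and are analyzed near the null hypothesis in [15]. We know of no counterpart of (1.1) at arbitrary fixed alternatives for any of these efficiencies.

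We prove one that covers all of them. Consider two samples of equal size from distinct continuous distribution functions $F\ge G$. Let $n_{\rm W}$ be the first size at which Wilcoxon's type II error is at most $\beta$, and $n_{\rm vdW}$ the size from which van der Waerden's remains so. Then, for every $\delta\in(0,1)$,
$$\lim_{k\to\infty}\ \sup\Big\{\frac{n_{\rm vdW}}{n_{\rm W}}:\ \alpha,\beta>0,\ \ \alpha+\beta\le1-\delta,\ \ F\ge G,\ \ n_{\rm W}\ge k\Big\}=\frac6\pi . \tag{1.2}$$
Each of the five limits above is thus at most $6/\pi$ whenever it is defined.

Gastwirth's inequality alone cannot give (1.2). It is insensitive to the ratio of the two sample sizes, whereas (1.2) fails when that ratio is large. The difficulty is that a small type II error depends on the lower tail of the statistic under an arbitrary alternative. We eliminate the alternative by splitting the larger sample. If van der Waerden's test accepts, one can select a subsample on which Wilcoxon's test accepts. The selection is improbable, but it leaves a remainder that is at least as improbable under every $F\ge G$.

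Section 2 states the result, treats local alternatives (Section 2.1), and reduces the others to a deterministic inequality (Section 2.2). Section 2.3 deals with estimation and unequal sample sizes. Section 3 proves the deterministic inequality.

## 2. Relative efficiencies of the two rank procedures

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from continuous $F$ and $G$, and write $\mathrm P_0$ for probabilities under $F=G$. Put $s_i=1$ if the $i$th smallest observation is a $Y$, and $s_i=-1$ otherwise. With $v_i=(2i-1)/(2n)-1$, the two statistics are
$$W_n=\frac1{2n}\sum_{i=1}^{2n}s_iv_i=\frac{\#\{(i,j):X_i<Y_j\}}{n^2}-\frac12,\qquad T_n=\frac1{2n}\sum_{i=1}^{2n}s_i\,\Phi^{-1}\Big(\frac i{2n+1}\Big).$$
Let $w_n$ and $t_n$ be any $(1-\alpha)$-quantiles of their null distributions. The tests reject above these values, and randomize at them so as to have size $\alpha$. Their type II errors are $\beta_{\rm W}(n)$ and $\beta_{\rm vdW}(n)$.

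**Proposition 2.1.** *Let $C>6/\pi$ and $\delta\in(0,1)$. There is an $n_0=n_0(C,\delta)$ such that, for all $n\ge n_0$, all $N\ge Cn$, all $\alpha\in(0,1)$ and all continuous $F\ge G$ with $\alpha+\beta_{\rm W}(n)\le1-\delta$,*
$$\beta_{\rm vdW}(N)\le\mathrm P(T_N\le t_N)\le\mathrm P(W_n<w_n)\le\beta_{\rm W}(n). \tag{2.1}$$
*No $C<6/\pi$ has this property.*

The last assertion is the sharpness of (1.1), and (1.2) follows from the two assertions. The middle inequality in (2.1) also covers nonrandomized tests. Our proof does not give an explicit $n_0$.

Throughout, put
$$c=6/\pi,\qquad\kappa=c-1,\qquad\rho=\sqrt{\pi/2}.$$
For functions on $(-1,1)$, write $\langle f\rangle=\frac12\int_{-1}^1f$ and $\|f\|^2=\langle f^2\rangle$. The two score functions are the identity $v$ and $z(v)=\Phi^{-1}((1+v)/2)$. They satisfy
$$\|z\|=1,\qquad\|\rho v\|^2=1/c,\qquad\rho\langle vz\rangle=1/\sqrt2 .$$
For $J=v$ or $z$, let $I_J(t)=\sup_{\lambda\ge0}\{\lambda t-\langle\log\cosh\lambda J\rangle\}$. We need some standard facts on the null distributions, which are symmetric; compare [6, 17].

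**Proposition 2.2.** *(i) Under $\mathrm P_0$, each of $Z_n=\sqrt{6n}\,W_n$ and $Z_n'=\sqrt{2n}\,T_n$ is asymptotically standard normal. It exceeds $\xi$ with probability $\exp(-(\frac12+o(1))\xi^2)$ when $\xi\to\infty$ and $\xi=o(\sqrt n)$.*

*(ii) If $w_n\to w_0\in[0,\frac12)$ and $t_n\to t$, then*
$$\lim\frac{\log \mathrm P_0(W_n>w_n)}{2n}=-I_v(w_0),\qquad\limsup\frac{\log \mathrm P_0(T_n\ge t_n)}{2n}\le-I_z(t).$$

*Proof.* For asymptotic normality, see [6]. Let $a_i$ denote either set of scores. Then
$$\mathrm E_0\exp\Big(\lambda\sum s_ia_i\Big)=\frac{\pi_\lambda}{\pi_0}\prod\cosh\lambda a_i ,$$
where $\pi_\lambda$ is the probability that independent signs with means $\tanh\lambda a_i$ add up to zero. Their sum has mean zero and variance of order $n$. By the local limit theorem, $\pi_\lambda\asymp n^{-1/2}$ uniformly for bounded $\lambda$. The remaining assertions follow from the Gärtner–Ellis theorem [4, Theorem 2.3.6]. ∎

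We prove Proposition 2.1 by contradiction. Suppose that its hypotheses hold, but the middle inequality in (2.1) fails, along a sequence of $(n,N,\alpha,F,G)$ with $n\to\infty$. We pass to subsequences freely, and distinguish two cases according to the limit of
$$\mu=\mathrm P(X_1<Y_1)-\tfrac12 .$$

### 2.1. The local case

Suppose that $\mu\to0$. The variables $Y_j^0=F^{-1}(G(Y_j))\le Y_j$ have distribution $F$. Let $W_n^0$ and $T_n^0$ be the statistics computed from them, and let
$$U_n=n^{-2}\#\{(i,j):Y_j^0<X_i<Y_j\}.$$
Raise the $Y_j^0$ to the $Y_j$, one at a time. Each passage over an $X$ exchanges two adjacent signs, and adjacent van der Waerden scores for size $N$ differ by at least $2\rho/(2N+1)$. Hence
$$W_n=W_n^0+U_n,\qquad T_N\ge T_N^0+\frac{2N}{2N+1}\,\rho\,U_N .$$
Moreover, $U_n$ is an average of means of $n$ independent Bernoulli($\mu$) variables, so it obeys the binomial Chernoff bounds [11].

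Put $\xi=\sqrt{6n}\,\mu$, $\zeta=\sqrt{6n}\,w_n$ and $\zeta'=\sqrt{2N}\,t_N$. Note that $\sqrt{2N}\rho\mu\ge\xi\sqrt{C/c}$. For each small $\epsilon>0$, there is thus an $\epsilon'>0$ such that, eventually,
$$\begin{aligned}\mathrm P(W_n<w_n)&\ge\mathrm P_0\big(Z_n<\zeta-(1+\epsilon)\xi\big)-\exp(-\epsilon'n\mu),\\ \mathrm P(T_N\le t_N)&\le\mathrm P_0\big(Z_N'\le\zeta'-(1+2\epsilon)\xi\big)+\exp(-\epsilon'n\mu).\end{aligned} \tag{2.2}$$

We cannot have $\xi\to0$, for then $\sqrt n\,U_n\to0$ in mean, and Wilcoxon's power is $\alpha+o(1)$. In particular, $n\mu\to\infty$.

Suppose that $\xi$ has a finite positive limit. We have $\alpha\le1-\delta$, and the first line of (2.2) keeps $\alpha$ away from zero. So $\zeta$ and $\zeta'$ have the same finite limit, and (2.2) gives (2.1) for large $n$.

Suppose finally that $\xi\to\infty$. The same two facts show that $\zeta/\xi\to a\in[0,1]$. Since $\mathrm P_0(Z_N'\ge\zeta')\ge\alpha\ge\mathrm P_0(Z_n>\zeta)$, Proposition 2.2(i) gives $\limsup\zeta'/\xi\le a$. As $n\mu/\xi^2\to\infty$, it follows from (2.2) that
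$$\limsup\frac{\log\mathrm P(T_N\le t_N)}{\xi^2}\le-\frac{(1+2\epsilon-a)^2}2<-\frac{(1+\epsilon-a)^2}2\le\liminf\frac{\log\mathrm P(W_n<w_n)}{\xi^2}.$$
Again (2.1) holds for large $n$, a contradiction.

### 2.2. The nonlocal case

A *profile* is a measurable $m:(-1,1)\to[-1,1]$ with $\langle m\rangle=0$. Write $M(v)=\int_v^1m$. Then $|M|\le1-|v|$, and $\langle fm\rangle=\langle f'M\rangle$ for the functions $f$ used below. We measure distances between profiles by the uniform distance between their functions $M$. The set of profiles is then compact, and $m\mapsto\langle fm\rangle$ is continuous for integrable $f$.

The *sample profile* $m_n$ equals $s_i$ on the $i$th of $2n$ equal subintervals. The profile $m_{F,G}$ of a pair of distributions is defined by
$$M\big(F(y)+G(y)-1\big)=F(y)-G(y).$$
It satisfies $\langle vm_{F,G}\rangle=\mu$, and $F\ge G$ means $M\ge0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $m_n$ lies within any fixed distance of $m_{F,G}$ except with exponentially small probability, uniformly in $(F,G)$.

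Given $m$, let $\mathrm E_m$ denote expectation when $v$ is uniform and $s=\pm1$ has conditional mean $m(v)$. A *tilt* is an odd Lipschitz function $\theta$ such that
$$g(v,s):=b+s\theta(v),\qquad b:=-\langle\theta m\rangle,$$
satisfies $|g|\le0.4$. The functions $\frac12(1-m)(1+b-\theta)$ and $\frac12(1+m)(1+b+\theta)$ are probability densities. Call their distribution functions $F_\theta$ and $G_\theta$, and set
$$w(\theta)=\int F_\theta\,dG_\theta-\tfrac12 .$$
This is the limiting Wilcoxon statistic of a subsample in which observations are kept with probability $(1+g)/c$.

For a continuous, nondecreasing, square-integrable $\sigma$, define
$$\begin{aligned}\mathcal C(\theta,\sigma)&=\mathrm E_m\big[j(g)+(\kappa-g)(s\sigma+\sigma^2/2)\big]\\&=\mathrm E_mj(g)+(\kappa-b)\langle\sigma m+\sigma^2/2\rangle-\langle\theta\sigma\rangle-\tfrac12\langle\theta\sigma^2m\rangle,\end{aligned} \tag{2.3}$$
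where $j(g)=(1+g)\log(1+g)+(\kappa-g)\log(1-g/\kappa)$. The first term is the entropy cost of the selection. The others, when their sum is negative, measure the evidence against $F\ge G$ in the observations left out.

**Proposition 2.3.** *Let $w_n\to w_0$, $k=\lceil cn\rceil$ and $\eta>0$. Suppose that the profile $m$ admits $(\theta,\sigma)$ with $w(\theta)<w_0$ and $\mathcal C(\theta,\sigma)<\eta$. Then there is an open ball $\mathcal U$ centered at $m$ such that, for all large $n$ and all continuous $F\ge G$,*
$$\mathrm P(m_k\in\mathcal U)\le\exp(3\eta n)\,\mathrm P(W_n<w_n).$$

*Proof.* By truncation, we may assume that $\sigma$ is bounded. Let $(v_i,s_i)$ refer to the pooled sample of size $2k$. Let $\mathcal I$ be the set of ranks of the $2n$ observations that enter $W_n$, and put
$$\mathcal E=\prod_{i\notin\mathcal I}\big(1-s_i\tanh\sigma(v_i)\big).$$
Products of this kind are familiar as e-variables; see [16].

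Fix the observations that enter $W_n$. Since $\sigma$ is nondecreasing, $\mathcal E$ is nonincreasing in each remaining $Y$. Its conditional mean therefore can only increase if those $Y$'s are given distribution $F$. In that case the remaining signs, given their positions, are uniform over the balanced sequences. The average of $\mathcal E$ over all sign sequences is one, and a fraction at least $1/(2k+1)$ of them are balanced. Consequently,
$$\mathrm E\big[\mathcal E\,1\{W_n<w_n\}\big]\le(2k+1)\,\mathrm P(W_n<w_n). \tag{2.4}$$

Now condition on $s_1,\dots,s_{2k}$, along any sequence of signs with $n\to\infty$ whose profiles tend to $m$. The set $\mathcal I$ is uniform among the sets containing $n$ indices of each sign. Each such set is at least as probable as it would be under independent selection with probability $n/k$.

We use the usual change of measure. Select the indices independently with probabilities $(1+g(v_i,s_i))/c+o(1)$. The $o(1)$ depends only on the sign, and makes both expected counts exactly $n$. Both counts then equal $n$ with probability of order $1/n$. By Hoeffding's inequality, the following hold up to any fixed error, except with exponentially small probability:

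- the selected observations have Wilcoxon statistic $w(\theta)$;
- $(2n)^{-1}$ times the log-likelihood ratio, with respect to selection with probability $n/k$, equals $\mathrm E_mj(g)$;
- $(2n)^{-1}\log\mathcal E\ge-\mathrm E_m[(\kappa-g)(s\sigma+\sigma^2/2)]$.

The last item uses $\log(1-s\tanh\sigma)=-s\sigma-\log\cosh\sigma$. Therefore
$$\liminf\frac1{2n}\log\mathrm E\big[\mathcal E\,1\{W_n<w_n\}\mid s_1,\dots,s_{2k}\big]\ge-\mathcal C(\theta,\sigma)>-\eta .$$
For large $n$, the conditional expectation thus exceeds $\exp(-2\eta n)$ throughout some ball about $m$. Combine this with (2.4). ∎

The hypothesis of Proposition 2.3 does not involve $F$ or $G$. The next result, proved in Section 3, shows that it holds wherever we need it. For $w_0\in[0,\frac12]$, define the compact set
$$\mathcal A(w_0)=\big\{m:\ c\,I_z(\langle zm\rangle)\le I_v(w_0)\big\}.$$

**Proposition 2.4.** *Let $m\in\mathcal A(w_0)$.*

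*(i) If $\langle vm\rangle\ge w_0$ and $\langle vm\rangle>0$, then $M$ takes a negative value.*

*(ii) For every $\eta>0$, there is a pair $(\theta,\sigma)$ with $w(\theta)<w_0$ and $\mathcal C(\theta,\sigma)<\eta$.*

*End of the proof of Proposition 2.1.* Let $\mu\to\mu_\infty>0$, $m_{F,G}\to m_\infty$, $w_n\to w_0$ and $t_N\to t$. The level is at most $1-\delta$ and the power at least $\delta$, so $0\le w_0\le\mu_\infty$. Furthermore,
$$\liminf(2n)^{-1}\log\alpha\ge-I_v(w_0).$$
For $w_0<\frac12$, this follows from Proposition 2.2(ii). For $w_0=\frac12$, note that $I_v(\frac12)=\log2$, and that a rank test of size $\alpha$ has power at most $4^n\alpha$.

Since $\alpha\le\mathrm P_0(T_N\ge t_N)$ and $N\ge cn$, we obtain $cI_z(t)\le I_v(w_0)$. Also, $T_N-\langle zm_N\rangle\to0$ uniformly in the signs. Hence $T_N\le t_N$ eventually forces $m_N$ into any given neighborhood of $\mathcal A(w_0)$.

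By Proposition 2.4(i), $m_\infty$ lies at a distance $2r_0>0$ from $\mathcal A(w_0)$. Consider the last $N-k\ge(C-c)n-1$ observations of each sample. For some $\eta>0$ and all large $n$, their profile lies within $r_0$ of $\mathcal A(w_0)$ with probability at most $\exp(-4\eta n)$.

With this $\eta$, Propositions 2.3 and 2.4(ii) attach a ball $\mathcal U$ to each point of $\mathcal A(w_0)$. We may take its radius at most $r_0$. Let $\mathcal U'$ be the concentric ball of half that radius. Finitely many $\mathcal U'$ cover $\mathcal A(w_0)$.

Given the signs of the full sample, its division into the first $k$ and the last $N-k$ observations of each sample is uniformly random. If $m_N\in\mathcal U'$ and $n$ is large, both parts therefore have their profiles in $\mathcal U$ with conditional probability at least $\frac12$. Unconditionally, the two parts are independent, so
$$\mathrm P(m_N\in\mathcal U')\le2\exp(-\eta n)\,\mathrm P(W_n<w_n).$$
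Summing over the cover gives (2.1) for large $n$, a contradiction. ∎

Only three properties of the van der Waerden scores were used: antisymmetry, convergence to $z$ in $L^2$, and the bound on their spacings. Proposition 2.1 thus also holds for the expected normal order statistics.

### 2.3. Estimation, and unequal sample sizes

Let $G=F(\cdot-\vartheta)$, and consider the R-estimators of $\vartheta$ introduced in [10]. Thus $\hat\vartheta_{{\rm W},n}$ is the median of the differences $Y_j-X_i$, and $\hat\vartheta_{{\rm vdW},N}$ is the midpoint of the interval of shifts at which $T_N$ changes sign.

**Proposition 2.5.** *Let $C>6/\pi$ and $\delta\in(0,1)$. For all large $n$, all $N\ge Cn$, all continuous $F$ and all $r>0$,*
$$\mathrm P(|\hat\vartheta_{{\rm vdW},N}-\vartheta|>r)\le\mathrm P(|\hat\vartheta_{{\rm W},n}-\vartheta|>r)$$
*whenever the right-hand side is at most $1-\delta$.*

*Proof.* Both errors are symmetric, as one sees by exchanging the $X_i$ and the $Y_i-\vartheta$. For $r'>r$, apply the tests with $\alpha=\frac12$ and $w_n=t_N=0$ to the $X_i$ and the $Y_j-\vartheta+r'$. Then
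$$\mathrm P(W_n<0)\le\mathrm P(\hat\vartheta_{{\rm W},n}<\vartheta-r)\le(1-\delta)/2,$$
while $\mathrm P(W_n>0)\ge\mathrm P_0(W_n>0)\to\frac12$. So Wilcoxon's power eventually exceeds $\frac12+\delta/5$, and (2.1) gives
$$\mathrm P(\hat\vartheta_{{\rm vdW},N}<\vartheta-r')\le\mathrm P(T_N\le0)\le\mathrm P(W_n<0).$$
Let $r'\downarrow r$. ∎

The bound (1.1) holds for every ratio of the two sample sizes. In contrast, no constant works for all ratios in Proposition 2.1.

**Proposition 2.6.** *Fix $\alpha\in(0,1)$ and $C>0$. There are an integer $k$ and a pair $F\ge G$ such that, for all large $n$ and $N=\lceil Cn\rceil$, van der Waerden's test on samples of sizes $(kN,N)$ is less powerful than Wilcoxon's on samples of sizes $(kn,n)$.*

*Proof.* Take $k$ large and $\eta=\exp(-k)$. Let $F$ be uniform on $(0,1)$. Let $G$ spread mass $\eta$ uniformly on $(0,\eta)$, and the rest uniformly on $(\frac34,1)$.

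For large $n$, Wilcoxon's test accepts only if a fifth of the $Y$'s fall below $\eta$, or if at most $65\%$ of the $X$'s fall below $\frac34$. Its type II error is thus at most
$$2^n\eta^{n/5}+\exp(-kn/50)\le\exp(-kn/100).$$

Put $\epsilon=2/|\Phi^{-1}(2/k)|$, and condition on the first $\lceil\epsilon N\rceil$ of the $Y$'s falling below $\eta$. In the limit, the $Y$'s below $\eta$ have scores at most $\Phi^{-1}(2/k)$. The others are spread uniformly over an upper fraction at least $\frac15$ of the ranks, so their mean score is at most $1.4$. The mean score of all the $Y$'s therefore has a negative limit. Hence van der Waerden's type II error is eventually at least $\frac12\exp(-k(\epsilon N+1))$. Choose $k$ so that $C\epsilon<1/100$. ∎

## 3. Some numerical inequalities

This section proves Proposition 2.4. Besides evaluations of explicit formulas, it uses six one-dimensional Gaussian integrals. We give their numerical values, and use only weaker rounded bounds.

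Fix $m\in\mathcal A(w_0)$ and put
$$w=\langle vm\rangle=\langle M\rangle,\qquad x=\rho w,\qquad x_0=\rho w_0,\qquad d=x-x_0,\qquad e=x_0-\langle zm\rangle .$$
If $d<0$, take $\theta=\sigma=0$. From now on, $d\ge0$.

### 3.1. Preliminary bounds

**Tilts.** Let $\Theta(v)=\int_v^1\theta$. From $w(\theta)=\frac12\int(F_\theta-G_\theta)\,d(F_\theta+G_\theta)$ and integration by parts,
$$w(\theta)=(1+b)^2w+(1+b)\big(\langle v\theta\rangle+\tfrac12\langle\theta'M^2\rangle\big)+\langle\theta\Theta m\rangle. \tag{3.1}$$
The part of $w(\theta)$ that is quadratic in $g$ equals $\iint_{u<v}g(u,-1)g(v,1)\,dF_0(u)\,dG_0(v)$. Both factors have mean zero, so this is at most
$$\tfrac14\int|g(\cdot,-1)|\,dF_0\int|g(\cdot,1)|\,dG_0\le\tfrac14\mathrm E_mg^2 .$$
Since $\mathrm E_mg^2=\|\theta\|^2-b^2$,
$$w(\theta)\le w+\langle v\theta\rangle+2bw+\tfrac12\langle\theta'M^2\rangle+\tfrac14\|\theta\|^2. \tag{3.2}$$
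The power series of $j$ has nonnegative coefficients. Evaluating it at $0.4$ gives
$$j(g)\le\frac c{2\kappa}g^2+\frac18|g|^3\qquad(|g|\le0.4). \tag{3.3}$$

**Scores.** For $\epsilon>0$, write
$$z-(1+\epsilon)\rho v=\sigma_\epsilon-S_\epsilon ,$$
where $\sigma_\epsilon$ and $S_\epsilon$ are odd and are, on $(0,1)$, the positive and negative parts of the left-hand side. The function $\sigma_\epsilon$ is nondecreasing, and convex on $(0,1)$. With $\ell_\epsilon=\langle|S_\epsilon|\rangle$, the bound $|m|\le1$ gives
$$d+e+\epsilon x-\ell_\epsilon\le-\langle\sigma_\epsilon m\rangle\le\langle|\sigma_\epsilon|\rangle. \tag{3.4}$$
On $(0,1)$ we have $z\ge\rho(v+\pi v^3/12)$, whence
$$S_\epsilon\le\rho(\epsilon v-\pi v^3/12)_+\ \text{ there},\qquad\ell_\epsilon\le1.197\,\epsilon^2. \tag{3.5}$$

Let $a>0$ solve $z(a)=(1+\epsilon)\rho a$, and put $z_\epsilon=z(a)$. The constants of Table 1 follow from three identities, in which $\varphi=\Phi'$:
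$$\int_a^1z=2\varphi(z_\epsilon),\qquad\int_a^1vz=2a\varphi(z_\epsilon)+\frac{\operatorname{erfc}z_\epsilon}{\sqrt\pi},\qquad\int_a^1z^2=2z_\epsilon\varphi(z_\epsilon)+1-a .$$

| $z_\epsilon$ | $\epsilon\ge$ | $\ell_\epsilon\le$ | $\langle\lvert\sigma_\epsilon\rvert\rangle\le$ | $\langle v\sigma_\epsilon\rangle\le$ | $\lVert\sigma_\epsilon\rVert\le$ |
|---|---|---|---|---|---|
| 0.65 | .0708 | .00547 | | .1183 | .2932 |
| 0.8 | .1076 | .01202 | | .1053 | .2751 |
| 1 | .1687 | .02741 | .0929 | .0863 | .2471 |
| 1.25 | .2645 | .06036 | .0658 | .0626 | .2082 |
| 2 | .6718 | .26460 | .0149 | | |

*Table 1. Constants attached to $\sigma_\epsilon$. In all rows, $a>0.48$.*

**Rate functions.** Let
$$H(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]=u^2/2+u^4/12+\cdots$$
be the convex conjugate of $\log\cosh$. For $0\le t\le\langle|J|\rangle$, the value $I_J(t)$ is the minimum of $\langle H(f)\rangle$ over the profiles $f$ with $\langle Jf\rangle=t$.

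Since $12\langle|z|^{4/3}\rangle^3<7$ and $\langle\log\cosh z\rangle\approx0.3746$, Hölder's inequality and the choice $\lambda=1$ give, for $t\ge0$,
$$I_z(t)\ge t^2/2+t^4/7,\qquad I_z(t)\ge t-0.38. \tag{3.6}$$
Taking for $f$ a linear function clipped to $[-1,1]$ gives
$$\begin{aligned}I_v(u)&\le\log2-\tfrac12\sqrt{3-6u}&&(\tfrac13\le u\le\tfrac12),\\ I_v(u)&\le\tfrac32u^2+2.6u^4&&(0\le u\le0.39).\end{aligned} \tag{3.7}$$
For $u\le\frac13$, the second bound holds because $(\langle H(3uv)\rangle-\frac32u^2)/u^4$ increases to a value below $2.15$. On $[\frac13,0.39]$ it follows from the first: the second right-hand side minus the first decreases there, and is positive at $0.39$.

The last row of Table 1, with (3.4) and (3.6), yields
$$2.095\,w\le\langle zm\rangle+0.2795\le0.6595+I_v(w)/c .$$
By (3.7), this fails at $w=0.39$ and at $w=\frac12$. By convexity, it fails in between. So $w_0\le w<0.39$.

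If $t=\langle zm\rangle\ge0$, then (3.6) and (3.7) give $t^2/2+t^4/7\le x_0^2/2+0.552x_0^4$, and therefore $t\le x_0+0.41x_0^3$. In all cases,
$$x<0.49,\qquad e\ge-0.41x_0^3. \tag{3.8}$$

*Proof of Proposition 2.4(i).* If $M\ge0$, then $\langle\sigma_\epsilon m\rangle=\langle\sigma_\epsilon'M\rangle\ge0$. With $\epsilon=0.4x$, inequalities (3.4), (3.5) and (3.8) give $0.208x^2\le0.41x^3$. This is impossible for $0<x<0.49$. ∎

### 3.2. Linear tilts

We turn to part (ii), and first try $\theta=-Bv$, for which $b=Bw$. Let $\nu^2=\langle M^2\rangle-w^2$. Then
$$\langle\theta\Theta m\rangle=\tfrac12B^2\langle(1-3v^2)M\rangle\le B^2\nu/\sqrt5\le\tfrac12B\nu^2+B^3/10,$$
and (3.1) gives
$$w-w(\theta)\ge B\Big(\frac13-\frac32w^2\Big)+B^2\Big(\frac w3-\frac{w^3}2-\frac B{10}\Big). \tag{3.9}$$
If $d=0$, a small $B>0$ and $\sigma=0$ will do. If $d>0$, put
$$p=\frac{2.6308\,d}{1-4.5w^2},\qquad B=\kappa p,\qquad q=1-pw,\qquad\gamma=B(1+w).$$
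The bounds on $d$ in Table 2 below give $B<0.3$ and $|g|\le\gamma<0.4$. The last term of (3.9) is then nonnegative: use $B<0.3$ if $w\ge0.1$, and $B\le3.15w$ otherwise. Since $2.6308>3/(\kappa\rho)$, we obtain $w(\theta)<w_0$.

Take $\epsilon$ from Table 1, and let $\hat\sigma(v)=\int_0^v\sigma_\epsilon'\,1\{M<0\}$. Then $|\hat\sigma|\le|\sigma_\epsilon|$ and $\langle\hat\sigma m\rangle\le\langle\sigma_\epsilon m\rangle$. Moreover,
$$\langle v\hat\sigma^2m\rangle=\langle(\hat\sigma^2+2v\hat\sigma\hat\sigma')M\rangle\le\langle\sigma_\epsilon^2(1-|v|)\rangle\le\frac{1-a}4\|\sigma_\epsilon\|^2\le0.13\|\sigma_\epsilon\|^2 ,$$
where we used that $\sigma_\epsilon(v)/(v-a)$ increases on $(a,1)$. By (2.3) and (3.3), for $u\ge0$,
$$\begin{aligned}\frac{\mathcal C(\theta,u\hat\sigma)}\kappa\le{}&\frac{c+\kappa\gamma/4}6\,(1-3w^2)p^2+u\big(q\langle\sigma_\epsilon m\rangle+p\langle v\sigma_\epsilon\rangle\big)\\&+\frac{u^2}2(q+0.13p)\|\sigma_\epsilon\|^2 .\end{aligned}$$
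The minimum over $u$ is nonpositive as soon as $-\langle\sigma_\epsilon m\rangle\ge Kd$, where
$$K=\frac{2.6308}{(1-4.5w^2)\,q}\left[\langle v\sigma_\epsilon\rangle+\|\sigma_\epsilon\|\sqrt{\frac{c+\kappa\gamma/4}3\,(1-3w^2)(q+0.13p)}\,\right].$$
By (3.4), it suffices that
$$\epsilon x-\ell_\epsilon+e\ge(K-1)d. \tag{3.10}$$
The left-hand side is at least $h_\epsilon(x):=\epsilon x-\ell_\epsilon-0.41x^3$.

| range of $x$ | $z_\epsilon$ | $d\le$ | $h_\epsilon(x)\ge$ | $K\le$ |
|---|---|---|---|---|
| (0, .06] | 0.65 | .06 | | .9515 |
| [.06, .085] | 0.65 | .085 | −.00132 | .970 |
| [.085, .12] | 0.65 | .1 | .0002 | .998 |
| [.12, .2] | 0.8 | .1 | .0001 | .997 |
| [.2, .3] | 1 | .09 | .003 | 1.023 |
| [.3, .4] | 1.25 | .058 | .0079 | 1.07 |
| [.4, .45] | 1.25 | .038 | .019 | 1.32 |
| [.45, .49] | 1.25 | .015 | .02 | 1.64 |

*Table 2. The terms of (3.10).*

The bounds on $d$ are obtained as follows.

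- Rows 1 and 2 use $d\le x$.
- Rows 3 and 4 use $(1+\epsilon)d\le\ell_\epsilon+\langle|\sigma_\epsilon|\rangle$ with $z_\epsilon=1.25$. This follows from (3.4), because $\epsilon x_0+e\ge0$.
- Rows 5 to 8 use $d\le\langle|\sigma_\epsilon|\rangle-h_\epsilon(x)$, with $z_\epsilon=1,\ 1.25,\ 2,\ 2$ respectively.

Each $h_\epsilon$ is concave, and $K$ increases in $x$ and in $d$. Every entry is therefore obtained by evaluation at endpoints.

Inequality (3.10) holds in the last six rows. If it fails in the first, then $0.1193\,d<0.00547$, since $0.0708x_0+e\ge0$. If it fails in the second, then $0.03\,d<0.00132$. In both cases $e<\ell_\epsilon$. It remains to treat the region
$$0<d\le0.046,\qquad d\le x\le0.085,\qquad-0.41x_0^3\le e\le0.0055. \tag{3.11}$$

### 3.3. The remaining region

In this region $6/\pi$ is nearly attained, and the tilt must be correct to first order. Put
$$R=z-\rho v,\qquad\tau=z-c\rho v,\qquad r=1-1/\sqrt2 .$$
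Then $\rho\langle v\tau\rangle=-r$ and $\|\tau\|^2=1+c-\sqrt2\,c=0.20891\ldots$. On $(0,1)$, the function $\tau$ is convex, with minimum about $-0.645$ at $v_*\approx0.745$. Let
$$A(v)=\int_0^{|v|}\tau'_+(u)(1-u)\,du,$$
where $\tau'_+$ is the positive part of $\tau'$. We use the integrals of Table 3. They imply $\|A\|<0.016$.

| | $A(1)$ | $\langle A\rangle$ | $\langle\lvert z\rvert A\rangle$ | $\langle\lvert\tau\rvert^3\rangle$ | $\langle\lvert\tau\rvert R^2\,1\{v\tau>0\}\rangle$ |
|---|---|---|---|---|---|
| approximate value | .0493 | .0044 | .0088 | .116 | .0187 |
| bound used | .05 | .005 | .01 | .125 | .02 |

*Table 3. Gaussian integrals.*

**The tilt.** For $0<\lambda\le0.18$, let $\theta$ be $\lambda\tau$ clipped to $[-0.35,0.35]$, and let $\omega=\lambda\tau-\theta$. Then $v\omega\ge0$ and $|\omega|\le\lambda(|z|-L)_+$, with $L=2.39+0.35/\lambda$. Hence
$$\langle|\omega|\rangle\le\langle|\omega z|\rangle\le2\lambda(1-\Phi(L))\le10^{-4}\lambda^2 .$$
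Now $b=\lambda(\kappa x+d+e)+\langle\omega m\rangle$, so (3.11) gives $|b|\le0.13\lambda$. Thus $|g|<0.4$ and $\kappa':=\kappa-b\ge0.8864$.

Put $Q=\langle\tau'_+M^2\rangle\le\langle A\rangle$, and choose $\lambda$ so that
$$d=r\lambda-2bx-\tfrac12\rho\lambda Q-0.0655\lambda^2. \tag{3.12}$$
The right-hand side is continuous in $\lambda$, tends to zero with $\lambda$, and is at least $0.2558\lambda$. A solution in $(0,0.18]$ therefore exists, and it satisfies $d\ge0.2558\lambda$. Since $\rho\|\tau\|^2/4<0.0655$, inequality (3.2) gives $w(\theta)<w_0$.

**The function $\sigma$.** Put $y=x+\lambda/\sqrt2$, so that $0.9629\lambda\le y\le0.2123$. Let
$$\epsilon=0.35\,y,\qquad f(v)=\tfrac12\rho\lambda\int_0^v\tau'_+M,\qquad\psi=\sigma_\epsilon-f .$$
The function $f$ vanishes on $[-v_*,v_*]$. Outside that interval, $\sigma_\epsilon'\ge\tau'$ and $|f|\le\frac12\rho\lambda A\le\epsilon\rho|v|$. So $\psi$ is nondecreasing, and $|\psi|\le|R|$. The correction $f$ cancels the term in $Q$: by (3.4) and (3.12),
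$$\langle\psi m\rangle\le-r\lambda-\epsilon x+\ell_\epsilon-e+2bx+0.0655\lambda^2. \tag{3.13}$$

Let $\sigma_*=c\lambda\psi/\kappa'$. Where $v\theta\ge0$, set $\sigma=\sigma_*$. Elsewhere, let $\sigma$ be the solution between $0$ and $\sigma_*$ of
$$\kappa'\sigma-\tfrac12\theta\sigma^2=c\lambda\psi .$$
The resulting function is continuous. To see that it is nondecreasing, differentiate the last equation:
$$(\kappa'-\theta\sigma)\sigma'=c\lambda\psi'+\tfrac12\theta'\sigma^2 .$$
We have $\theta'<0$ only on $(-v_*,v_*)$. There, $\psi=\sigma_\epsilon$, $|\psi|\le\min(1,\psi')$, $|\theta'|\le1.15\lambda$ and $|\sigma|\le0.4|\psi|$. The right-hand side is thus nonnegative.

**The cost.** Let $\Gamma=\langle c\psi^2/2-\tau\psi\rangle$. Insert $\sigma$ in (2.3), and note that $\kappa'\sigma^2/2-\theta\sigma\le\kappa'\sigma_*^2/2-\theta\sigma_*$. This gives
$$\frac{\mathcal C(\theta,\sigma)}{c\lambda}\le\frac{\mathrm E_mj(g)}{c\lambda}+\langle\psi m\rangle+\frac{\lambda\Gamma+\langle\omega\psi\rangle}{\kappa'}+\frac{c\lambda^2}{2\kappa'^2}\big\langle|\tau|R^2\,1\{v\tau>0\}\big\rangle .$$
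By Table 3, $\mathrm E_m|g|^3\le(0.63\lambda)^3$. With (3.3), it follows that
$$\frac{\mathcal C(\theta,\sigma)}{c\lambda}\le\frac{\lambda\|\tau\|^2}{2\kappa}+\frac{\lambda\Gamma}{\kappa'}-\frac{b^2}{2\kappa\lambda}+\langle\psi m\rangle+0.041\lambda^2. \tag{3.14}$$

Write $\Delta=\psi-R=-\epsilon\rho v+S_\epsilon-f$. Since $cR-\tau=\kappa z$, expanding the squares gives
$$\frac1\kappa\Big(\frac{\|\tau\|^2}2+\Gamma\Big)-r=\langle z\Delta\rangle+\frac c{2\kappa}\|\Delta\|^2. \tag{3.15}$$
On the support of $S_\epsilon$ we have $|z|\le(1+\epsilon)\rho|v|$. By (3.5) and Table 3,
$$\langle zS_\epsilon\rangle\le\tfrac2{15}(1+\epsilon)\rho^2\epsilon\,(12\epsilon/\pi)^{3/2}\le0.0563y^2,\qquad\langle|zf|\rangle\le0.0063\lambda,$$
$$\|\Delta\|\le\epsilon/\sqrt c+\tfrac12\rho\lambda\|A\|\le0.264y .$$
The quantity (3.15) therefore lies between $-0.06$ and the negative number
$$-\epsilon/\sqrt2+0.13y^2+0.0063\lambda .$$
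In particular $0<\Gamma<0.1621$, whence $\Gamma/\kappa'\le\Gamma/\kappa+0.202|b|$.

Substitute these bounds and (3.13) in (3.14). The terms $r\lambda$ cancel, leaving
$$\frac{\mathcal C(\theta,\sigma)}{c\lambda}\le-\big(\epsilon y-\ell_\epsilon-0.13\lambda y^2\big)+\Big(|b|(2x+0.202\lambda)-\frac{b^2}{2\kappa\lambda}\Big)+0.113\lambda^2-e .$$
By (3.5), the first parenthesis is at least $0.179y^2$. Maximizing over $b$ bounds the second by $1.82\lambda(x+0.101\lambda)^2$.

Finally, write $x=0.2558\lambda+u$. Then $x_0\le u\le0.085$, so $-e\le0.035u^2$, and
$$1.82\lambda u^2\le0.102\lambda u+0.112u^2 .$$
Expanding both squares gives
$$\frac{\mathcal C(\theta,\sigma)}{c\lambda}\le-\big(0.165\lambda^2+0.344\lambda u+0.179u^2\big)+\big(0.155\lambda^2+0.336\lambda u+0.147u^2\big)<0 .$$
This completes the proof of Proposition 2.4, and hence of Proposition 2.1. ∎
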